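# A sharp universal lower bound for the correlators of multi-arc matrix models

Claude

*Autonomous unpublished manuscript*

## Abstract

When the eigenvalues of the complex or hermitian one-matrix model occupy several arcs, the two-loop correlator oscillates with the matrix size in a way that depends on the potential. We show that its lower envelope is nevertheless universal. For every $C^1$ potential with suitable growth, the variance of each smooth linear statistic is asymptotically bounded below by an explicit quadratic form, which depends only on the set carrying the limiting density. If the potential is also real analytic, critical or not, the bound is attained along one sequence of sizes for all statistics at once. We also determine when Akemann's planar $k$-arc correlator is a limit of correlators of unitary ensembles, allowing arbitrary $N$-dependent weights. This happens if and only if $k\le2$.

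## 1 Introduction

For a one-matrix model whose eigenvalues fill a single interval, the large-$N$ two-loop correlator sees the potential only through the two endpoints [2, 3]. The loop equations suggest the same for any finite number of arcs. They were solved for the hermitian model in [4] and for the complex model by Akemann [1]. Each support $\sigma$ gives one planar correlator, which we call $B_\sigma$.

It was soon noticed that for two symmetric arcs the true correlator depends on the parity of $N$ [5]. Bonnet, David and Eynard [6] traced this to the integrality of the number of eigenvalues on each arc. It adds to $B_\sigma$ a theta function term depending on the numbers $N\epsilon_j$ modulo one, where the $\epsilon_j$ are the filling fractions. Rigorous versions are in [7, 8, 9, 10]. The filling fractions are not determined by the support, and neither is the set of limit points. For two arcs, formula (3.18) of [6] already gives different upper limits for $\epsilon_1=1/2$ and $\epsilon_1=1/3$.

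We ask how much of the classification by the support survives for the actual matrix integral, without averaging over $N$. There are two answers.

First, the *lower* limit of the variance of every smooth linear statistic is universal for confining analytic potentials. It is the same in both models, and its kernel is algebraic for any number of arcs, with none of the hyperelliptic integrals that appear in $B_\sigma$. As an inequality the result holds for confining $C^1$ potentials, with no assumption on the number of arcs.

Second, for three or more arcs $B_\sigma$ cannot be recovered by passing to a subsequence, or by tuning the weight with $N$ in any manner. For one or two arcs it can.

The closest earlier results are the following. For two regular arcs the lower envelope can be read off from [6]. For more regular arcs it is suggested by combining [9, 10] with the inequality of Regev and Stephens-Davidowitz [11], by which a discrete Gaussian has the least covariance when it is centred. We are not aware that this has been pointed out. Our proof takes another route, which needs neither theta functions nor regularity of the density. For the single statistic $\sum\lambda_i$ the bound corresponds to Kutsenko's estimate for the measure of the spectrum of a periodic Jacobi matrix [12].

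We borrow several tools. Fluctuations were studied through limits of Jacobi matrices by Breuer and Duits [14]. Reflectionless limits and the use of the argument of a Herglotz function are familiar from [13]. The $2\times2$ formula for the correlator is a form of the determinantal formula of [15]. Section 5 follows the methods of Widom [16] and Totik [17]. For analytic hermitian potentials the limit of the recurrence coefficient found there also follows from [7].

Section 2 fixes the notation and states the theorems. Section 3 derives a loop equation for a $2\times2$ matrix, and section 4 deduces the lower bound from it. Section 5 shows that the bound is attained. Section 6 treats $B_\sigma$. Two constructions are placed in the appendices.

## 2 Basic definitions and results

A *unitary ensemble* is a law on $\mathbb R^N$ proportional to
$$\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i dw(\lambda_i),$$
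where $w$ is a positive measure with finite moments and infinite support. We write $\operatorname{Tr}f=\sum_if(\lambda_i)$, and for non-real $z,\zeta$
$$W_N(z,\zeta)=\operatorname{Cov}\Big(\sum_i\frac1{z-\lambda_i},\sum_i\frac1{\zeta-\lambda_i}\Big),$$
the covariance being bilinear.

The matrix models have $dw=e^{-NV}dx$ on a set $X$. For the hermitian model $X=\mathbb R$. For the complex model $X=[0,\infty)$, the $\lambda_i$ are the eigenvalues of $\phi^\dagger\phi$, and the two-loop correlator of [1] is $pq\,W_N(p^2,q^2)$.

We call $V$ *confining* if $V\in C^1(X)$ and, as $|x|\to\infty$, we have $V/\log|x|\to\infty$ and $V'=O(e^V)$. Non-constant polynomials bounded below on $X$ are confining. A *test function* is a real $f\in C^1(\mathbb R)$ whose derivative grows at most polynomially. We put $\Delta f(x,y)=(f(x)-f(y))/(x-y)$.

For confining $V$ the mean eigenvalue distribution converges weakly to the equilibrium measure $\mu$, which has compact support [3, 18]. Let $\rho$ be the density of its absolutely continuous part, and let $U(x)=\int\log|x-t|\,d\mu(t)$.

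### 2.1 The universal lower envelope

For a bounded Borel set $\sigma\subset\mathbb R$ define
$$A(z)=\exp\Big(\frac12\int_\sigma\frac{dt}{t-z}\Big),\qquad S_\sigma(z,\zeta)=\frac{(A(z)-A(\zeta))^2}{4A(z)A(\zeta)(z-\zeta)^2},$$
$$Q_\sigma(f)=\frac1{4\pi^2}\int_\sigma\int_\sigma \Delta f(x,y)^2\,\frac{|A(x+i0)|}{|A(y+i0)|}\,dx\,dy .$$
If $\sigma$ consists of $k$ disjoint arcs $[a_j,b_j]$, then $A(z)^2=\prod_j(z-b_j)/(z-a_j)$. In that case $S_\sigma+(z-\zeta)^{-2}$ is the square of a Szegő kernel of the associated hyperelliptic curve [20].

**Theorem 1.** *Let $V$ be confining, in either model, and let $\sigma=\{\rho>0\}$. For every test function $f$,*
$$\liminf_{N\to\infty}\operatorname{Var}\operatorname{Tr}f\ \ge\ Q_\sigma(f).$$

We say that a confining $V$ has *finite type* if the following two conditions hold.

1. The support $\sigma$ of $\mu$ consists of finitely many arcs, and $d\mu=\rho\,dx$. There are a finite set $Z\subset\sigma$ containing the endpoints, and exponents $\alpha_e>-1$, such that on $\sigma\setminus Z$ the density is continuous and lies between two positive multiples of $\prod_{e\in Z}|x-e|^{\alpha_e}$.
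2. After a constant is added to $V$, we have $2U=V$ on $\sigma$ and $2U<V$ almost everywhere on $X\setminus\sigma$.

Every confining $V$ that is real analytic on $X$ has finite type, including all critical ones. Indeed, on $\mathbb R$ there is a real analytic $q\not\equiv0$ such that $d\mu=\pi^{-1}\sqrt{\max(-q,0)}\,dx$, and $(V'/2-U')^2=q$ off the support [19]. The half-line reduces to this case through $x=y^2$ and the potential $V(y^2)/2$.

**Theorem 2.** *Let $V$ have finite type, in either model, and let $\epsilon_j=\mu([a_j,b_j])$. Let $N\to\infty$ along any sequence with $\operatorname{dist}(N\epsilon_j,\mathbb Z)\to0$ for all $j$. Then $W_N\to S_\sigma$, and $\operatorname{Var}\operatorname{Tr}f\to Q_\sigma(f)$ for all test functions. Such sequences exist by Dirichlet's approximation theorem, so*
$$\liminf_{N\to\infty}\operatorname{Var}\operatorname{Tr}f=Q_\sigma(f).$$

### 2.2 The planar correlator

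For a support with $k$ arcs put $R(z)=\prod_j(z-a_j)(z-b_j)$ and $y(z)=\sqrt{R(z)}\sim z^k$. The planar correlator of [1, 4] is
$$B_\sigma(z,\zeta)=\frac{K(z,\zeta)-1}{2(z-\zeta)^2},\qquad K(z,\zeta)=\frac{F(z,\zeta)}{y(z)y(\zeta)},\qquad F=\sum_{m,n=0}^kF_{mn}z^m\zeta^n .$$
Here $F$ is real and symmetric, and it satisfies
$$K(z,\zeta)=1+O\big((z-\zeta)^2\big),\qquad \int_{b_j}^{a_{j+1}}\frac{K(x,\zeta)}{(x-\zeta)^2}\,dx=0\quad(1\le j<k).\tag{2.1}$$
The second condition is the loop insertion operator applied to the stability condition in section 3 of [1].

These conditions determine $F$. Two solutions differ by $(z-\zeta)^2$ times a polynomial in $z$ of degree at most $k-2$, whose real and imaginary parts must each have a zero in all $k-1$ gaps. Thus $B_\sigma+(z-\zeta)^{-2}$ is the Bergman kernel normalized on the gaps [20], for both models.

**Theorem 3.** *Let $\sigma$ be any union of $k$ disjoint compact intervals of positive length.*

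*(i) The matrix $(F_{mn})$ has $k$ positive eigenvalues and one negative eigenvalue.*

*(ii) Let $k\ge3$, and let $z_0,\dots,z_k$ be distinct non-real points. There is $\delta>0$ such that every unitary ensemble, of any size and with any weight, satisfies*
$$\max_{i\ne j}|W_N(z_i,z_j)-B_\sigma(z_i,z_j)|\ge\delta .$$

*(iii) If $k\le2$, there are weights $w_N$ on the convex hull of $\sigma$ for which $W_N\to B_\sigma$.*

## 3 The loop equation

### 3.1 The correlator at finite $N$

Let $p_n$ be the orthonormal polynomials of $w$, and $q_n(z)=\int p_n\,dw/(x-z)$. Let $h_n$ be the least value of $\int P^2dw$ over monic $P$ of degree $n$. Put
$$r=r_N=\sqrt{h_N/h_{N-1}}=\int xp_Np_{N-1}\,dw,\qquad \mathbf p=\binom{p_N}{p_{N-1}},\qquad \mathbf q=\binom{q_N}{q_{N-1}},$$
and write $u\wedge v=u_1v_2-u_2v_1=u^T\mathsf jv$.

By orthogonality, $\int p_mp_n\,dw/(x-z)=p_m(z)q_n(z)$ for $m\le n$. For $(m,n)=(N,N-1)$ the right side acquires the extra term $1/r$. Hence $r\,\mathbf q\wedge\mathbf p=1$, and the matrix $M=r(\mathbf p\mathbf q^T+\mathbf q\mathbf p^T)$ satisfies
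$$M(z)=M_\infty+\int\frac{d\Sigma(x)}{x-z},\qquad \det M=-1.\tag{3.1}$$
Here $d\Sigma=2r\,\mathbf p\mathbf p^Tdw$, and
$$M_\infty=-\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \Sigma(\mathbb R)=2r\,\mathbf 1.\tag{3.2}$$
More generally, we call $M$ a *Weyl matrix* if (3.1) holds with $M_\infty$ real symmetric and $\Sigma$ a finite measure with real positive semidefinite values.

On symmetric $2\times2$ matrices the determinant polarizes to
$$\langle P,P'\rangle=\tfrac12(P_{11}P'_{22}+P_{22}P'_{11})-P_{12}P'_{12}.$$
This form has one positive and two negative squares. Since $\langle uu^T,vv^T\rangle=\frac12(u\wedge v)^2$, it is nonnegative on pairs of positive semidefinite matrices. For a Weyl matrix set
$$Q_M(f)=\frac14\iint\Delta f(x,y)^2\,\langle d\Sigma(x),d\Sigma(y)\rangle .\tag{3.3}$$
The function $(x-z)^{-1}$ has difference quotient $-(x-z)^{-1}(y-z)^{-1}$. So on two such functions the bilinear form of $Q_M$ takes the value
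$$W_M(z,\zeta)=\frac{\det(M(z)-M(\zeta))}{4(z-\zeta)^2}=-\frac{1+\langle M(z),M(\zeta)\rangle}{2(z-\zeta)^2}.\tag{3.4}$$

The ensemble is determinantal, with the Christoffel–Darboux kernel $\mathcal K(x,y)=r\,\mathbf p(x)\wedge\mathbf p(y)/(x-y)$. The variance of $\operatorname{Tr}f$ is $\frac12\iint(f(x)-f(y))^2\mathcal K^2\,dw\,dw$. Therefore, for the Weyl matrix of the ensemble,
$$\operatorname{Var}\operatorname{Tr}f=Q_M(f),\qquad W_N=W_M.\tag{3.5}$$

### 3.2 The large-$N$ limit points

Now let $dw=e^{-NV}dx$ with $V$ confining. A polynomial of degree at most $N$ obeys $P(x)^2\le(C|x|)^{2N}\int_0^1P^2$ for $|x|\ge2$, as one sees by expanding in Legendre polynomials. Hence there is an $L$, independent of $N$, with
$$|\mathbf p(x)|^2e^{-NV(x)}\le e^{-NV(x)/2}\qquad(x\in X,\ |x|\ge L).\tag{3.6}$$
In particular $r_N$ is bounded.

Every sequence of sizes thus has a subsequence along which $r_N$ converges and $\Sigma$ converges weakly to a measure on $[-L,L]$. The limit is a Weyl matrix satisfying (3.2), and we call it a *limit point*. By (3.6), both quantities in (3.5) converge to those of the limit point.

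**Lemma 4.** *Every limit point satisfies $\operatorname{Re}M(x+i0)=0$ for almost every $x$ with $\rho(x)>0$.*

*Proof.* We first derive an exact equation, a form of the differential equation for orthogonal polynomials [21]. Since $\mathbf p\wedge\mathbf q$ is a nonzero constant, there are scalar functions $\alpha,\beta,\gamma$ with
$$\mathbf p'=\alpha\mathbf p+\beta\mathbf q,\qquad \mathbf q'=\gamma\mathbf p-\alpha\mathbf q .$$
From $M\mathsf j\mathbf p=\mathbf p$ and $M\mathsf j\mathbf q=-\mathbf q$ we get
$$M'=2r(\gamma\mathbf p\mathbf p^T+\beta\mathbf q\mathbf q^T),\qquad M\mathsf jM'=2r(\gamma\mathbf p\mathbf p^T-\beta\mathbf q\mathbf q^T).$$
Orthogonality gives $\int\mathbf p'\mathbf p^Tdw/(x-z)=\mathbf p'(z)\mathbf q(z)^T$. As $\mathcal K(x,x)=r\,\mathbf p'\wedge\mathbf p$, the one-loop correlator is
$$G_N(z)=\frac1N\int\frac{\mathcal K(x,x)\,dw}{z-x}=\frac{\alpha(z)}N .$$
Integration by parts yields, for large $N$,
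$$N\int\frac{V'd\Sigma}{x-z}=2r(\mathbf p'\mathbf q^T+\mathbf q\mathbf p'^T)-M'-\frac{NC_N}z .$$
The real constant matrix $C_N$ is the boundary term at the origin, and it vanishes in the hermitian model. Combining these formulas gives the loop equation
$$\int\frac{V'(x)\,d\Sigma(x)}{x-z}=2G_N(z)M(z)-\frac{C_N}z-\frac1N M\mathsf jM'.\tag{3.7}$$

Pass to a limit point, using (3.6) on the left. The last term tends to zero, and $G_N\to G=\int d\mu/(z-x)$. Since all other terms converge, $C_N$ converges to a real matrix. Taking imaginary parts of boundary values, we find almost everywhere on $X$
$$(V'-2\operatorname{Re}G)\operatorname{Im}M=-2\pi\rho\operatorname{Re}M .$$
Where $\rho>0$ this says $M=(c+i)\operatorname{Im}M$ for a real number $c$. Then $(c+i)^2\det\operatorname{Im}M=-1$. Since $\det\operatorname{Im}M\ge0$, we must have $c=0$. ∎

## 4 The lower bound

We may assume $|\sigma|>0$. In the upper half-plane, $\arg A$ is the Poisson integral of $\frac\pi21_\sigma$. Thus $A$, $-1/A$, $A^2$ and $-1/A^2$ are Herglotz functions, that is, they have nonnegative imaginary part there.

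By Kolmogorov's theorem a Herglotz function has locally bounded $L^p$ means for every $p<1$, with a bound depending on its value at $i$. So $A^{\pm1}$ have such bounds for $p<2$, and their representing measures are absolutely continuous. It follows that $\operatorname{diag}(A,-1/A)$ is a Weyl matrix with measure $\pi^{-1}\operatorname{diag}(|A|,|A|^{-1})1_\sigma dx$. For it, (3.3) and (3.4) are exactly $Q_\sigma$ and $S_\sigma$. Expanding at infinity also gives
$$\int_\sigma|A|\,dx=\int_\sigma|A|^{-1}dx=\frac\pi2|\sigma| .\tag{4.1}$$

The main observation is that the excess of $W_M$ over $S_\sigma$ is again a determinant of the kind (3.4), built from the product $AM$.

**Proposition 5.** *Let $M$ be a Weyl matrix satisfying (3.2), with $\Sigma$ compactly supported and $\operatorname{Re}M(x+i0)=0$ almost everywhere on $\sigma$. There is a positive measure $\tau$ on $\mathbb R^2$, of total mass $r^2-|\sigma|^2/16$, such that*
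$$W_M(z,\zeta)-S_\sigma(z,\zeta)=\iint\Psi_z\Psi_\zeta\,d\tau,\qquad \Psi_z(x,y)=\frac1{A(z)(x-z)(y-z)} .\tag{4.2}$$
*Consequently $Q_M(f)\ge Q_\sigma(f)$ for all test functions, with equality for all of them if $r=|\sigma|/4$.*

*Proof.* For $u\in\mathbb R^2$ the function $m=u^TMu$ is Herglotz. If it is a real constant, it is zero by the hypothesis on $\sigma$. Otherwise $\arg m$ is a bounded harmonic function. Its boundary values lie in $[0,\pi]$ and equal $\pi/2$ almost everywhere on $\sigma$. Then $\arg A+\arg m$ has boundary values $\pi$ on $\sigma$, and values in $[0,\pi]$ elsewhere. Hence $Am$ is Herglotz.

The function $Am$ is also analytic at infinity and real for large real $z$. Polarizing in $u$ gives
$$A(z)M(z)=M_\infty+\int\frac{dT(x)}{x-z},$$
with $T$ positive semidefinite and compactly supported. The coefficient of $1/z$ shows that $T(\mathbb R)=2r\mathbf 1+\frac12|\sigma|M_\infty$.

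Put $d\tau=\frac14\langle dT(x),dT(y)\rangle$. This is a positive measure of mass $\frac14\det T(\mathbb R)=r^2-|\sigma|^2/16$. The right side of (4.2) equals
$$\frac{\det\big(A(z)M(z)-A(\zeta)M(\zeta)\big)}{4A(z)A(\zeta)(z-\zeta)^2}=-\frac1{4(z-\zeta)^2}\Big(\frac{A(z)}{A(\zeta)}+\frac{A(\zeta)}{A(z)}+2\langle M(z),M(\zeta)\rangle\Big),$$
where we used $\det M=-1$. By (3.4) this is $W_M-S_\sigma$.

Let $f=\sum_jc_j(x-z_j)^{-1}$ be real on $\mathbb R$, with distinct non-real $z_j$. Then $\sum c_j\Psi_{z_j}$ is real, and
$$Q_M(f)-Q_\sigma(f)=\iint\Big(\sum_jc_j\Psi_{z_j}\Big)^2d\tau\ge0 .$$
Such $f$ are dense in $C^1$ on any compact interval, since Riemann sums of Cauchy's formula approximate every polynomial. Both forms are continuous in the $C^1$ norm of a large enough interval, so the inequality extends to all test functions. If $r=|\sigma|/4$, then $\tau=0$. ∎

To prove Theorem 1, choose a sequence of sizes realizing the lower limit and extract a limit point. Lemma 4 and Proposition 5 apply to it. ∎

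## 5 Saturation of the bound

Let $V$ have finite type, normalized so that $2U=V$ on $\sigma$. Let $N$ run through a sequence as in Theorem 2. We shall prove
$$\liminf h_{N-1}\ge\frac{8\pi}{|\sigma|},\qquad \limsup h_N\le\frac{\pi|\sigma|}2.\tag{5.1}$$
These give $\limsup r_N\le|\sigma|/4$. Then $\tau=0$ for every limit point of the sequence, and Theorem 2 follows from Proposition 5.

Let $n_j$ be the integer nearest to $N\epsilon_j$. For large $N$ we have $\sum n_j=N$. Fix smooth probability densities $\omega_j$ compactly supported in $[a_j,b_j]\setminus Z$, and put
$$d\mu_N=N\,d\mu+\sum_j(n_j-N\epsilon_j)\,\omega_j\,dx,\qquad \Phi_N(z)=\exp\int\log(z-t)\,d\mu_N(t).$$
Each arc has integer mass, so $\Phi_N$ is single-valued off $\sigma$. Also $\Phi_N\sim z^N$ at infinity. Uniformly on $\mathbb R$,
$$\Phi_N(x\pm i0)=e^{NU(x)\pm iN\theta(x)+o(1)},\qquad\theta(x)=\pi\mu([x,\infty)).$$
On $\sigma\setminus Z$ the derivative $\theta'$ is continuous and nonzero. By the Riemann–Lebesgue lemma,
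$$\int_\sigma\varphi\,e^{2iN\theta}dx\to0\qquad\text{for all }\varphi\in L^1(\sigma).\tag{5.2}$$

For measurable $\chi:\sigma\to[0,1]$ define
$$\Gamma_\chi(z)=\exp\Big(\frac14\int_\sigma\frac{\chi(t)\,dt}{t-z}\Big),\qquad\psi_\chi=\tfrac12\big(\Gamma_\chi+\Gamma_\chi^{-1}\big).$$
Since $|\arg\Gamma_\chi|\le\pi/4$, we have $\operatorname{Re}\psi_\chi>0$. Also $\psi_\chi(\infty)=1$. For $\chi=1$ the boundary values on $\sigma$ satisfy $|\psi_1|^2=(|A|+|A|^{-1})/4$. So (4.1) gives
$$2\int_\sigma|\psi_1|^2dx=\frac{\pi|\sigma|}2 .\tag{5.3}$$

### 5.1 The norm $h_{N-1}$

Let $P$ be the monic orthogonal polynomial of degree $N-1$. The function $P\psi_1/\Phi_N$ behaves like $1/z$ at infinity and has at most fourth-root singularities at the endpoints. Collapsing a large contour onto $\sigma$ gives
$$2\pi=\Big|\int_\sigma P\cdot2\operatorname{Im}\frac{\psi_1(x+i0)}{\Phi_N(x+i0)}\,dx\Big| .$$
On $\sigma$ we have $|\Phi_N|^{-2}=(1+o(1))e^{-NV}$. The Cauchy–Schwarz inequality yields
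$$4\pi^2\le h_{N-1}\Big(\int_\sigma4|\psi_1|^2\sin^2(N\theta-\arg\psi_1)\,dx+o(1)\Big).$$
By (5.2) and (5.3) the bracket tends to $\pi|\sigma|/2$. This proves the first half of (5.1).

### 5.2 The norm $h_N$

We need trial polynomials. The following lemma is proved in appendix A.

**Lemma 6.** *Let $\nu_N$ be positive absolutely continuous measures on $\sigma$ of mass $N$, with integer mass on each arc. Suppose their densities are $N\rho\,(1+o(1))$, uniformly on $\sigma\setminus Z$. Then there are real monic polynomials $P_N$ of degree $N$ for which*
$$H_N(x)=|P_N(x)|\exp\Big(-\int\log|x-t|\,d\nu_N(t)\Big)$$
*is bounded on $\mathbb R$, uniformly for large $N$, and*
$$H_N(x)-2\big|\cos\pi\nu_N([x,\infty))\big|\to0\qquad\text{for each }x\in\sigma\setminus Z .$$

Take $\chi$ smooth and compactly supported in $\sigma\setminus Z$. Then $\psi_\chi$ is bounded, and $\eta=\pi^{-1}\arg\psi_\chi(\cdot+i0)$ is smooth and vanishes wherever $\chi$ does. Cauchy's formula and an integration by parts give
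$$\log\psi_\chi(z)=\int\frac{\eta(t)\,dt}{t-z}=-\int\log(z-t)\,\eta'(t)\,dt .$$
For large $N$, Lemma 6 applies to $d\nu_N=d\mu_N-\eta'dx$. It gives
$$h_N\le\int_XP_N^2e^{-NV}dx=(1+o(1))\int_XH_N^2\,|\psi_\chi|^2e^{N(2U-V)}dx .$$
The integral over $X\setminus\sigma$ tends to zero by dominated convergence, a multiple of $e^{2U-V}$ being a majorant. On $\sigma$ we have $\pi\nu_N([x,\infty))=N\theta+\pi\eta+o(1)$. Hence (5.2) gives
$$\limsup h_N\le2\int_\sigma|\psi_\chi|^2dx .$$

Finally let $\chi\to1$ in $L^2(\sigma)$. Along a subsequence the Hilbert transforms converge almost everywhere too, and so $\psi_\chi\to\psi_1$ almost everywhere. The functions $\Gamma_\chi^4$ and $-\Gamma_\chi^{-4}$ are Herglotz and uniformly bounded at $i$. By Kolmogorov's theorem $|\psi_\chi|^2$ is therefore bounded in $L^{3/2}(\sigma)$, and the integrals converge. Now (5.3) gives the second half of (5.1). This proves Theorem 2. ∎

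As a check, take an even hermitian potential with $\sigma=[-b,-a]\cup[a,b]$. Theorem 2 applies along even $N$, and
$$1+2(z-\zeta)^2S_\sigma=\frac{(z^2-ab)(\zeta^2-ab)-(b-a)^2z\zeta}{y(z)y(\zeta)} .$$
This agrees with formula (3.26) of [6] for even $N$.

## 6 The planar correlator for $k$ arcs

### 6.1 The signature

Part (i) of Theorem 3 will follow from an identity of Rellich type for the Dirichlet integral. In this section, values of $y$ on $\sigma$ are taken from above, so they are purely imaginary.

Let $\varphi$ be real, smooth and compactly supported in the interior of $\sigma$. Define $g_\varphi$ in the upper half-plane, up to a constant, by
$$g_\varphi'(z)=\frac1{\pi i}\int_\sigma\frac{K(z,t)\varphi(t)}{(t-z)^2}\,dt .\tag{6.1}$$
With $K$ replaced by $1$, this is the derivative of the Schwarz integral of $\varphi$. The remainder $(K-1)/(t-z)^2$ is regular and real when both arguments are interior to $\sigma$. Thus $\operatorname{Re}g'_\varphi=\varphi'$ there.

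On $\mathbb R\setminus\sigma$ the function $g'_\varphi$ is real, and by (2.1) its integral over each gap vanishes. It has at most inverse square-root singularities at the endpoints, and it is analytic and $O(z^{-2})$ at infinity. We can therefore fix the constant so that:

- $\operatorname{Re}g_\varphi=\varphi$ on all of $\sigma$;
- $\operatorname{Im}g_\varphi$ is constant on each gap, and zero outside the convex hull of $\sigma$.

For functions with this regularity, Green's formula reads
$$D(g,\tilde g):=\int_{\operatorname{Im}z>0}\nabla\operatorname{Re}g\cdot\nabla\operatorname{Re}\tilde g=\int_{\mathbb R}\operatorname{Re}g\,\operatorname{Im}\tilde g'\,dx .$$

Write $g_n=g_{x^n\varphi}$, and introduce the real moments
$$c_n=i\int_\sigma\frac{t^n\varphi(t)}{y(t)}\,dt,\qquad0\le n\le k .$$
The map $\varphi\mapsto c$ is onto $\mathbb R^{k+1}$. By (6.1),
$$z^2g_0'-2zg_1'+g_2'=\frac1{\pi i}\int_\sigma K(z,t)\varphi(t)\,dt .$$
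Integrate the imaginary part against $\varphi$ and use the symmetry of $D$. This gives
$$D(g_2,g_0)-D(g_1,g_1)=\frac1{2\pi}\sum_{m,n}F_{mn}c_mc_n .\tag{6.2}$$

Now impose the single real linear condition $g_0(\infty)=0$, so that $g_0=\kappa/z+O(z^{-2})$ with $\kappa$ real. Since $\operatorname{Im}g_1'$ vanishes off $\sigma$, we have $D(zg_0,g_1)=D(g_1,g_1)$. Also
$$D(zg_0,zg_0)=D(g_2,g_0)+\frac12\int_{\mathbb R}\operatorname{Im}(xg_0^2)\,dx=D(g_2,g_0)-\frac\pi2\kappa^2,$$
where the last integral is evaluated by closing the contour with a large semicircle. Thus (6.2) becomes
$$\frac1{2\pi}\sum_{m,n}F_{mn}c_mc_n=D(zg_0-g_1,\,zg_0-g_1)+\frac\pi2\kappa^2\ \ge0 .\tag{6.3}$$

Suppose this vanishes. Then $\kappa=0$ and $zg_0-g_1$ is constant. On each gap $\operatorname{Im}g_0$ and $\operatorname{Im}g_1$ are constants, so $\operatorname{Im}g_0=0$ there. By reflection $g_0$ extends analytically to $\mathbb C\setminus\sigma$, and it is $O(z^{-2})$.

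For $n\le k$ the integral of $z^ng_0/y$ over a large circle is then zero. Collapse the circle onto $\sigma$, where $y$ changes sign and the two boundary values of $g_0$ add up to $2\varphi$. This gives $c_n=0$.

Hence $(F_{mn})$ is positive definite on the image of $\{\varphi:g_0(\infty)=0\}$, which has dimension at least $k$. On the vector $(1,x,\dots,x^k)$, with $x$ interior to $\sigma$, the form takes the value $F(x,x)=R(x)<0$. This proves (i). ∎

### 6.2 Three or more arcs

By (i) and the Vandermonde determinant, the $(k+1)\times(k+1)$ matrix
$$\big(1+2(z_i-z_j)^2B_\sigma(z_i,z_j)\big)_{i,j}=\big(K(z_i,z_j)\big)_{i,j}$$
is invertible. Let $s_{\min}>0$ be its least singular value.

For any unitary ensemble, (3.4) and (3.5) show that the corresponding matrix is $\big(-\langle M(z_i),M(z_j)\rangle\big)_{i,j}$. Symmetric $2\times2$ matrices form a space of dimension three, so this matrix has rank at most three. It is singular when $k\ge3$.

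The two matrices then differ by at least $s_{\min}$ in operator norm, and their diagonals agree. This proves (ii), with
$$\delta=\frac{s_{\min}}{2k\max_{i,j}|z_i-z_j|^2}.$$
Part (iii) is proved in appendix B. ∎

## 7 Conclusions

For confining analytic potentials, the classification of [1] by the support holds for the lower envelope of the two-loop correlator, with $S_\sigma$ in place of $B_\sigma$. The complex and hermitian models give the same classes for every number of arcs. The bound cannot be raised for any such potential or any test function.

The kernel $1+2(z-\zeta)^2S_\sigma$ has rank two, whereas that of $B_\sigma$ has rank $k+1$. So the two correlators agree only for one arc. By Theorem 2, no potential of finite type with $k\ge2$ has $W_N\to B_\sigma$ along all $N$. For $k=2$ the planar correlator is still a limit of ensembles, and for $k\ge3$ it is not.

Theorem 1 allows infinitely many arcs. We do not know whether its bound is always attained in that case.

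## A Construction of the trial polynomials

We prove Lemma 6, using the discretization at centres of mass from [17]. Cut each arc into consecutive intervals $I$ of $\nu_N$-mass one, called cells. Their maximal length tends to zero. Let $x_I$ be the centre of mass of $I$, and put $P_N=\prod_I(x-x_I)$. Then
$$\log H_N(x)=\sum_Ie_I(x),\qquad e_I(x)=\log|x-x_I|-\int_I\log|x-t|\,d\nu_N(t).$$
Constants below do not depend on $N$.

**The cells.** Put $\ell_I=\operatorname{dist}(I,Z)$, and call $I$ exceptional if $\ell_I<2|I|$.

An exceptional cell near $e\in Z$ has $|I|\asymp N^{-1/(1+\alpha_e)}$ and lies within $3|I|$ of $e$. So the number of exceptional cells is bounded. On such a cell the density of $\nu_N$ is at most $C|I|^{-1}(|t-e|/|I|)^{\alpha_e}$.

For any other cell, the density is comparable to $1/|I|$ throughout the $\ell_I/2$-neighbourhood of $I$. Since $\alpha_e>-1$, the mass between $I$ and the nearest point of $Z$ is at most $C\ell_I/|I|$.

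In both cases the density on $I$, rescaled to the unit interval, is bounded in $L^p$ for some fixed $p>1$.

**The uniform bound.** Let $d=\operatorname{dist}(x,I)$. If $d\ge|I|$, the linear term of the Taylor expansion about $x_I$ integrates to zero, and
$$|e_I(x)|\le\frac{|I|^2}{2d^2}.\tag{A.1}$$
If $d<|I|$, Hölder's inequality gives $e_I(x)\le C$. So in all cases $e_I(x)\le C|I|^2/(d+|I|)^2$.

Let $n(x,I)$ be the mass between $x$ and $I$. For a non-exceptional cell, treating $d\le\ell_I/2$ and $d>\ell_I/2$ separately gives
$$\frac{|I|}{d+|I|}\le\frac C{1+n(x,I)}+\sum_{e\in Z}\frac C{1+n(e,I)} .$$
Every cell has mass one, so the squares of the right side have a bounded sum over $I$. Hence $H_N\le C$ on $\mathbb R$.

**The limit.** Fix $x\in\sigma\setminus Z$ and put $d_0=\frac12\operatorname{dist}(x,Z)$. By (A.1), cells at distance at least $d_0$ contribute $O(\max|I|)=o(1)$ to $\log H_N(x)$. The nearer cells have lengths comparable to $1/N$. Among them, those more than $m$ steps from $x$ contribute $O(1/m)$.

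Rescale the remaining $2m+1$ cells by $N\rho(x)$. Up to $o(1)$ they become the intervals $[j,j+1]$, $|j|\le m$, with uniform measure. The point $x$ becomes the fractional part $s$ of $\nu_N((-\infty,x])$. The factor that these cells contribute to $H_N(x)$ is therefore
$$\prod_{|j|\le m}\big|s-j-\tfrac12\big|\ \exp\Big(-\int_{-m}^{m+1}\log|s-t|\,dt\Big)+o(1).$$
By Euler's product and Stirling's formula, the main term tends to $2|\cos\pi s|$ as $m\to\infty$, uniformly for $s\in[0,1]$. Since the total mass of $\nu_N$ is an integer, this proves the lemma. ∎

## B The ensembles for $k\le2$

By Theorem 3(i), the form $-(F_{mn})$ has one positive and $k\le2$ negative squares. It thus embeds in the form $\langle\cdot,\cdot\rangle$. So there is a real symmetric matrix polynomial $\mathcal D$ of degree at most $k$ with
$$\langle\mathcal D(z),\mathcal D(\zeta)\rangle=-F(z,\zeta).$$
Put $M=\mathcal D/y$. Then $\det M=-1$, and the right side of (3.4) is $B_\sigma$.

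**Positivity.** In the interior of $\sigma$ we have $M(x+i0)=iY(x)$, with $Y$ real and $\det Y=1$. Thus $Y$ is definite on each arc. Moreover $\langle Y(x),Y(t)\rangle=K(x,t)$.

If $k=2$, take $\varphi\ge0$, nonzero and supported in the second arc. The function $\operatorname{Re}g_\varphi$ extends evenly to a bounded harmonic function off $\sigma$. It is nonnegative by the maximum principle, and it vanishes on the first arc. Its upward derivative there is therefore nonnegative, and by (6.1) it equals $\pi^{-1}\int K(x,t)\varphi(t)(t-x)^{-2}dt$.

So $Y$ cannot have opposite signs on the two arcs. Changing the sign of $\mathcal D$ if necessary, $M$ is a Weyl matrix with $d\Sigma=\pi^{-1}Y1_\sigma dx$.

**Normalization.** Real congruences of determinant $\pm1$ preserve $\langle\cdot,\cdot\rangle$. Use one to arrange $\Sigma(\mathbb R)=2r\mathbf 1$ with $r>0$. The $1/z$ term of $\det M=-1$ then shows that $M_\infty$ is traceless. A rotation gives (3.2).

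**The weights.** Put $u_\pm=(M_{12}\pm1)/M_{22}$, so that
$$M=\frac1{u_+-u_-}\begin{pmatrix}2u_+u_-&u_++u_-\\u_++u_-&2\end{pmatrix}.\tag{B.1}$$
These are the roots of $M_{22}u^2-2M_{12}u+M_{11}$. They are never real in the upper half-plane, because $\operatorname{Im}M$ is positive definite there. At infinity $u_+\sim r/z$ and $u_-\sim z/r$.

Hence $m_+=-u_+/r$ and $m_-=-1/(ru_-)$ are Stieltjes transforms of compactly supported probability measures. Both measures have positive density inside $\sigma$, so each determines a half-infinite Jacobi matrix. Place the first on the sites $0,1,\dots$ and the second on $-1,-2,\dots$. Join them by the off-diagonal entry $r$ to obtain a two-sided Jacobi matrix $J$.

Let $w_N$ be the spectral measure, at site $-N$, of $J$ restricted to the sites $n\ge-N$. For this weight the three-term recurrence gives $q_N/q_{N-1}=-rm_+=u_+$. It also shows that $-p_{N-1}/(rp_N)$ is the $N$th continued fraction approximant of $m_-$. Therefore $p_N/p_{N-1}\to u_-$.

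The Weyl matrix of the ensemble is given by (B.1) with these two ratios in place of $u_\pm$. It thus converges to $M$, and $W_N\to B_\sigma$.

Finally, this convergence identifies $\Sigma/2r$ with the spectral measure of $J$ at the sites $0$ and $-1$, which together are cyclic. So $J$ has spectrum $\sigma$, and each $w_N$ is supported in its convex hull. ∎
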